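# The best coefficient of the quadratic part in the Berry-Esseen bound for U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a normalized non-degenerate U-statistic of order 2, based on independent observations whose laws may differ, the error of normal approximation is at most $C\beta+c\Delta$. Here $\beta$ is the sum of the third absolute moments of the linear terms and $\Delta$ is the standard deviation of the quadratic part. We find the infimum of the numbers $c$ for which this holds with some $C$ depending on $c$ only. It is $0.30415\ldots$ if one normalizes by the standard deviation of the linear part, and $0.54093\ldots$ if one normalizes by that of the statistic. The constant $C$ is not made explicit. An application gives a sharp inequality for quadratic polynomials in normal variables.

*Key words and phrases:* U-statistics, Berry-Esseen bound, best constants, non-i.i.d. sampling, non-central chi-square distribution.

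*A.M.S. classification:* 62E20, 60F05, 60E15.

## 1 Introduction and result

We consider statistics $T=\sum_{1\le i<j\le n}g_{ij}(X_i,X_j)$ of independent random variables $X_1,\dots,X_n$, with $\mathbb ET=0$ and $\sigma^2:=\mathbb ET^2<\infty$. Their Hoeffding decomposition is
$$T=L+U,\qquad L=\sum_jT_j,\qquad U=\sum_{i<j}T_{ij},$$
where $T_j=\mathbb E(T|X_j)$ and $T_{ij}=T_{ji}=\mathbb E(T|X_i,X_j)-T_i-T_j$. Put
$$s^2:=\mathbb EL^2,\qquad \beta:=\sum_j\mathbb E|T_j|^3,\qquad \Delta^2:=\mathbb EU^2,$$
and assume throughout that $s>0$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $D(\xi):=\sup_x|\mathbb P(\xi\le x)-\Phi(x)|$.

Alberink (2000) proved the bounds
$$D(T/s)\le C\,\beta/s^3+c\,\Delta/s,\tag{1}$$
$$D(T/\sigma)\le C\,\beta/\sigma^3+c\,\Delta/\sigma,\tag{2}$$
with $C=c=17$ and $C=c=17.1$ respectively. The first term is already present for sums, so $c$ measures the cost of passing from sums to U-statistics. We determine how far $c$ can be lowered. Let
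$$c_1:=\max_{a>0}\frac{\Phi(-a-\frac1{4a})}{a\sqrt2}=0.30415\ldots,\qquad c_2:=\max_{x\ge0}\Big\{\Phi(x)-\frac{x^2}{1+x^2}\Big\}=0.54093\ldots$$

**Theorem 1.** *(i) For every $c>c_1$ there is a $C=C(c)$ such that (1) holds for all $n$ and all $T$ as above. For $c<c_1$ there is no such $C$.*

*(ii) There is a $C=C(c)$ such that (2) holds for all $n$ and all such $T$ if and only if $c>c_2$.*

The smallest coefficient in (1) that we know from the literature is $1+\sqrt2$. It follows, with $C=6.1$, from Theorem 2.1 of Chen, Shao (2007). Earlier lower bounds concern orders of magnitude and moment conditions; see Bentkus, Götze, Zitikis (1994) and Bentkus, Jing, Zhou (2009).

For i.i.d. samples, symmetric kernels and $s=1$, Alberink, Bentkus (2001) approximate the distribution function of $T$ by $\Phi-a\Phi'''$ with error $O(\beta+\Delta^2)$, where
$$a:=\sum_{i<j}\mathbb E\,T_iT_jT_{ij},\qquad |a|\le\Delta/\sqrt2.\tag{3}$$
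Jing, Liu, Wang, Zhou (2026) extend this to every fixed order. The expansion suggests the coefficient $1/(2\sqrt\pi)=0.2820\ldots$, which by Theorem 1 is too small. The worst case occurs at $\Delta\approx0.4$, at the end of the support of a non-central chi-square law.

The number $c_2$ is known as the largest value of $D(\xi)$ over all $\xi$ with mean 0 and variance 1 (Chebotarev, Kondrik, Mikhaylov (2007)). Part (ii) says that, as $\beta/\sigma^3\to0$, this universal bound may be multiplied by $\Delta/\sigma$.

We obtain $C(c)$ by compactness and have no numerical value for it. We do not decide whether $c=c_1$ itself is admissible in (1).

## 2 Proof of the Theorem

The main step is an exact inequality for the limits of $T$. Let $Z$ be standard normal and independent of a pair $(A,B)$ with
$$\mathbb EA=\mathbb EB=0,\qquad \mathbb E(A^2+B^2+2rAB)\le\delta^2\quad\text{for all }|r|\le1.\tag{4}$$
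For real $a$ put
$$G:=(1+A)Z+a(Z^2-1)+B.\tag{5}$$

**Proposition 2.** *With $\Delta^2:=\delta^2+2a^2$ and $\sigma^2:=1+\Delta^2$ we have*
$$D(G)\le c_1\Delta\qquad\text{and}\qquad D(G/\sigma)\le c_2\Delta/\sigma.$$

Section 2.1 gives the lower bounds of Theorem 1. Section 2.2 deduces the upper bounds from Proposition 2, which is proved in Sections 2.3–2.7.

### 2.1 Two examples

Let $a=0.2825\ldots$ be the maximizer defining $c_1$. Take fair random signs $X_j$ and
$$g_{ij}(x,y)=\frac{x+y}{\sqrt n\,(n-1)}+\frac{2a}n\,xy.$$
Then $s=1$, $\beta=n^{-1/2}$ and $\Delta^2=2a^2(1-1/n)$. Since $T=L+a(L^2-1)\ge-a-1/(4a)$, we have $D(T)\ge c_1a\sqrt2$. Letting $n\to\infty$ excludes $c<c_1$ in (1).

Next let $x_0$ be the maximizer defining $c_2$ and $p=x_0^2/(1+x_0^2)$. For $X_1,X_2$ uniform on $[0,1)$ and small $\eta>0$ take
$$T=p-I\{(X_1+X_2)\bmod1<p+\eta\,\mathrm{sign}(X_1-\tfrac12)\}.$$
Then $\sigma^2=p(1-p)$ and $\mathbb P(T/\sigma<x_0)=p$, so $D(T/\sigma)\ge c_2$. As $|T_1|=\eta$ and $|T_2|\le\eta$, we have $\beta\le2\eta^3$ and $\Delta/\sigma\le1-\eta^2/(2\sigma^2)$. Letting $\eta\to0$ excludes $c\le c_2$ in (2).

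### 2.2 Reduction to Proposition 2

The next two lemmas concern sequences of statistics with $s=1$.

**Lemma 3.** *If $\Delta\to0$ and $\beta=o(\Delta)$, then $D(T)\le\Delta/(2\sqrt\pi)+o(\Delta)$.*

*Proof of Lemma 3.* We adapt the proof of Alberink (2000), including the randomization, which goes back to Bentkus, Bloznelis, Götze (1996). Let $t_0=\Delta^{-2/5}$, $t_1=\min\{\beta^{-1},\Delta^{-3/2}\}$ and $\chi_j=\mathbb Ee^{itT_j}$. The usual bound $|\chi_j|^2\le1-t^2\mathbb ET_j^2+\frac23t^3\mathbb E|T_j|^3$ gives
$$\textstyle\sum_j(1-|\chi_j|^2)\ge t^2/3\qquad(0\le t\le t_1).\tag{6}$$

We have $\mathbb Ee^{itT}=\mathbb Ee^{itL}+it\,\mathbb Ee^{itL}U+O(t^2\Delta^2)$ and
$$\mathbb Ee^{itL}U=\sum_{j<k}\mathbb E\big[(e^{itT_j}-1)(e^{itT_k}-1)T_{jk}\big]\prod_{l\ne j,k}\chi_l.$$
By (6) and the Cauchy-Schwarz inequality this sum has modulus at most $t^2e^{1-t^2/6}\Delta$. For fixed $t$ it equals $-at^2e^{-t^2/2}+o(\Delta)$, with $a$ from (3). Indeed, the products tend to $e^{-t^2/2}$ uniformly in $j,k$, and $\sum_j\mathbb E|e^{itT_j}-1-itT_j|^2=O(\beta)$. Dominated convergence and the classical $O(\beta)$ estimate for $L$ yield
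$$\int_0^{t_0}\big|\mathbb Ee^{itT}-(1+a(it)^3)e^{-t^2/2}\big|\,\frac{dt}t=o(\Delta).$$

For $t_0\le t\le t_1$, put each index independently into a set $J$ with probability $p=36t^{-2}\log t$. Let $U_J$ be the sum of the $T_{jk}$ with $\{j,k\}\cap J\neq\emptyset$. Replacing $e^{itU_J}$ by $1+itU_J$ changes $\mathbb Ee^{itT}$ by at most $pt^2\Delta^2$.

Given $J$ and the observations outside $J$, the function $1+itU_J$ has Hoeffding order at most 2. The components of order at most 2 of $\prod_{j\in J}e^{itT_j}$ have total squared norm at most
$$4\prod_{j\in J}\big(|\chi_j|^2+\tfrac12(1-|\chi_j|^2)\big).$$
By (6) its mean over $J$ is at most $4t^{-6}$. Hence
$$|\mathbb Ee^{itT}|\le2t^{-3}(1+t\Delta)+36\Delta^2\log t,$$
and the range $[t_0,t_1]$ also contributes $o(\Delta)$. Esseen's smoothing lemma shows that the distribution function of $T$ is within $o(\Delta)$ of $\Phi-a\Phi'''$. It remains to use (3) and $|\Phi'''|\le\varphi(0)$. □

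**Lemma 4.** *If $\beta\to0$ and $\Delta\to\Delta_0<\infty$, then a subsequence of $T$ converges in law to some $G$ as in (4), (5), with $\delta^2+2a^2=\Delta_0^2$.*

*Proof of Lemma 4.* With $a$ from (3) define
$$V_j=\sum_{i\ne j}\mathbb E(T_iT_{ij}|X_j),\qquad A_j=V_j-2aT_j,\qquad B_{ij}=T_{ij}-2aT_iT_j-T_iA_j-A_iT_j.$$
Let $A=\sum A_j$ and $B=\sum_{i<j}B_{ij}$. Then $\sum\mathbb ET_jA_j=0$ and
$$\textstyle T=(1+A)L+a(L^2-\sum T_j^2)+B-\sum T_jA_j.\tag{7}$$

In $\mathcal H=\bigoplus_jL^2(X_j)$ the vector $\ell=(T_j)$ has length 1 and is orthogonal to $v=(A_j)$. The array $(T_{ij})$, with zero diagonal, is an element of $\mathcal H\otimes\mathcal H$ of squared norm $2\Delta^2$. Its projections on $\ell\otimes\ell$, $\ell\otimes\ell^\perp$ and $\ell^\perp\otimes\ell$ are $2a\,\ell\otimes\ell$, $\ell\otimes v$ and $v\otimes\ell$. The $B_{ij}$ are the off-diagonal entries of what remains. Since $\mathbb EAB=0$, this gives
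$$\mathbb E(A^2+B^2+2rAB)\le\Delta^2-2a^2.$$
Pass to a subsequence along which $a$ converges and $(L,A,B)$ converges in law. The limit satisfies (4), by uniform integrability and Fatou's lemma.

Fix $t,t',t''$ and let $\Theta=tL+t'A+t''B$. The terms involving $X_j$ add up to $\Theta_j=tT_j+t'A_j+t''\sum_{i\ne j}B_{ij}$, and $\sum\mathbb E\Theta_j^2=O(1)$. We claim that
$$\textstyle\mathbb E|\sum_jT_j\Theta_j-t|\to0.\tag{8}$$
We may replace the factor $T_j$ by $T_j'=T_jI\{|T_j|\le\beta^{1/3}\}$, because $\sum\mathbb E(T_j-T_j')^2\le\beta^{2/3}$. The sum $\sum T_j'(tT_j+t'A_j)$ has mean $t+o(1)$ and variance $O(\beta^{2/3})$. The sum $\sum_{i\ne j}T_j'B_{ij}$ has mean 0, and its quadratic part has variance $O(\beta^{2/3})$. Its linear part differs in $L^2$ by $O(\beta^{1/3})$ from
$$\sum_i\sum_{j\ne i}\mathbb E(T_jB_{ij}|X_i)=\sum_i(V_i\,\mathbb ET_i^2+T_i\,\mathbb ET_iA_i),$$
which tends to 0 in $L^2$. This proves (8). In particular, $\sum T_j^2\to1$ and $\sum T_jA_j\to0$ in probability.

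We now argue as in the Stein-Tikhomirov method. As $T_j$ is independent of $\Theta-\Theta_j$,
$$\mathbb ELe^{i\Theta}=\sum_j\mathbb ET_je^{i\Theta}(1-e^{-i\Theta_j})=i\,\mathbb Ee^{i\Theta}\sum_jT_j\Theta_j+O\Big(\sum_j\mathbb E|T_j||\Theta_j|^{4/3}\Big).$$
The remainder is $O(\beta^{1/3})$ by Hölder's inequality. By (8), the limiting joint characteristic function $f$ satisfies $\partial f/\partial t=-tf$. So the limit of $L$ is standard normal and independent of the limit of $(A,B)$, and (7) finishes the proof. □

Suppose that for some $c>c_1$ no $C$ works in (1). Then there is a sequence with $s=1$ whose $k$th member satisfies $D(T)>k\beta+c\Delta$. Thus $\beta\to0$, and we may assume that $\Delta\to\Delta_0<\infty$.

If $\Delta_0>0$, Lemma 4 and Proposition 2 give $\limsup D(T)\le c_1\Delta_0$ along a subsequence, a contradiction. If $\Delta_0=0$, Alberink's bound forces $\beta=o(\Delta)$, and Lemma 3 gives a contradiction.

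For (2) with $c>c_2$ we normalize by $\sigma=1$ and apply the lemmas to $T/s$ in the same way. If $\Delta_0=0$ we also use $D(T)\le D(T/s)+O(\Delta^2)$. The additional case $\Delta_0=1$ is excluded by the universal bound $D(T)\le c_2$.

### 2.3 Estimation of quantiles

The variable $-G$ is again of the form (5). For the first part of Proposition 2 it therefore suffices to fix $x$ and prove
$$\varepsilon:=\Phi(x)-\mathbb P(G<x)\le c_1\Delta.\tag{9}$$
From now on $\varphi$ without an argument means $\varphi(x)$. Put
$$Y=1+A,\qquad S=x-B,\qquad H=\mathbb P(G<x\,|A,B),\qquad h=\Phi(x)-H.$$
Then $\varepsilon=\mathbb Eh$, and $H$ depends on $Y$ only through $|Y|$. The function $\mu(z):=\Phi(z)/\varphi(z)$ is increasing and convex. Define
$$\psi(z)=\begin{cases}1-\min\{z,0\}^2&\text{if }a\le0,\\ z^2+0.39&\text{if }a>0,\ z>0,\\ z^2-1+0.396\,\mu(z)^2&\text{if }a>0,\ z\le0.\end{cases}$$
As $\mu(-0.9)^2<0.4786$ and $\mu(0)^2=\pi/2$, convexity gives
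$$\psi\le0\ \text{ on }[-0.9,0]\quad\text{if }a>0.\tag{10}$$

**Lemma 5.** *If $H\le\Phi(z)$, then $S\le|Y|z+|a|\psi(z)$. For $a>0$ and $z\le0$ this remains true with $H/\varphi(z)$ in place of $\mu(z)$.*

*Proof of Lemma 5.* Assume $Y\ge0$ and let $W(v)=Yv+a(v^2-1)-S$, so that $H$ is the normal measure of $\{W<0\}$. If $a\le0$, then $W$ lies below the continuous non-decreasing function $Yv+|a|\psi(v)-S$. Were that function negative at $z$, we would have $H>\Phi(z)$.

Let $a>0$. We may suppose that $W(z)<0$. Then $W$ has roots $z_1=z-q$ and $z_2=z+p$ with $p,q>0$ and $z_1\le-z_2$. Since $W(z)=-apq$, we must bound $pq$.

For $z>0$ put $u_i=(z_i^2-z^2)/2$. From $\Phi(z_1)+\Phi(-z_2)\ge\Phi(-z)$ and the monotonicity of $\mu$ we get $e^{-u_1}+e^{-u_2}\ge1$. Since $\log u\log(1-u)\le\log^22$ on $(0,1)$, it follows that $pq\le2\sqrt{u_1u_2}\le2\log2<1.39$.

For $z\le0$ we have $H\le\frac12$, hence $z_2\le0.6745$ and $\Phi(z_2)-\Phi(z)\ge0.929\,p\,\varphi(z)$. Log-concavity gives $\Phi(z_1)\le\Phi(z)e^{-q/\mu(z)}$. With $\nu=H/\varphi(z)\le\mu(z)$ we obtain
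$$\nu\ge0.929\,p+\mu(z)(1-e^{-q/\mu(z)})\ge0.929\,p+\nu(1-e^{-q/\nu}).$$
Therefore $pq\le\nu^2/(0.929e)\le0.396\,\nu^2$. □

### 2.4 Estimation of $\varepsilon$ for $x\le0$

Write $\mu=\mu(x)$ and $m=x-\mu$. The function $\varphi|m|$ increases on $x\le0$ to the value $\frac12$.

Let $I=I\{h>0\}$, and on $\{I=1\}$ put $z=x-h/\varphi\in[m,x]$. Convexity of $\Phi$ gives $H\le\Phi(z)$. As $|Y|z\le Yz$, Lemma 5 shows that
$$h\le\eta B-\tau A+|a|\omega,\qquad\text{where }\eta=\varphi I,\quad\tau=\varphi I|z|\le\tfrac12.$$
Here $\omega=\varphi I(1-z^2)$ if $a\le0$, and $\omega=\varphi I\,(z^2-1+0.396H^2/\varphi(z)^2)$ if $a>0$.

We give the plane the norm $\|(\tau,\eta)\|^2=(\tau^2-0.8\tau\eta+\eta^2)/0.84$. The Cauchy-Schwarz inequality and (4), with $r=-0.4$, give
$$\varepsilon\le\Delta\sqrt J,\qquad J:=\mathbb E\|(\tau,\eta)-\mathbb E(\tau,\eta)\|^2+\tfrac12(\mathbb E\omega)_+^2.$$
We show that $J\le c_1^2$. Note that $4c_1^2>0.37$, and put $p=\mathbb EI$.

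**The case $a\le0$.** Let $y=2\mathbb E(\tau^2|I=1)$. Then $y\le\mathbb E(\tau|I=1)\le\frac12$. Using $\varphi\le0.4$,
$$\begin{aligned}0.84J&\le\tfrac12py-p^2y^2+p(1-p)(0.16-0.32y)+0.42p^2(0.4-1.25y)^2\\&=p(0.16+0.18y)-p^2(0.0928+0.1y+0.34375y^2)=:pb_1-p^2b_2.\end{aligned}$$
Now $0.84\cdot0.37\,b_2-b_1^2\ge0.00324-0.02652y+0.0744y^2>0$. Hence $J\le0.37/4$.

**The case $a>0$.** Put $\omega_1=\varphi\,\psi(x)$ and $\omega_2=\varphi\,(m^2-1)>0$. Differentiation gives
$$\omega_2'(x)=|x|\varphi\,(x^2-1-\mu^2).$$
So $\omega_2$ increases up to the unique negative root $x_*=-1.167\ldots$ of $\mu^2=x^2-1$, and decreases from there to $x=0$. With $a_*=1/(2|m(x_*)|)$ one has $x_*=-a_*-1/(4a_*)$ and $\omega_2(x_*)=\Phi(x_*)/a_*$. Moreover, $a_*$ is the only critical point in the definition of $c_1$. Thus
$$\max_{x\le0}\omega_2=c_1\sqrt2.\tag{11}$$

On $\{I=1\}$ let $\lambda=H/\Phi(x)$, so that $z=\lambda x+(1-\lambda)m$. Komatu's bound for Mills' ratio, $\mu\le\sqrt{x^2+2}-|x|$, says that $m^2-x^2\le2$. Consequently
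$$0.396\,H^2/\varphi(z)^2\le0.396\,\mu^2\lambda^2e^{2(1-\lambda)}\le0.396\,\mu^2\lambda e^{1-\lambda}\le\mu^2\big(0.396\lambda+\lambda(1-\lambda)\big).$$
Since $z^2=\lambda x^2+(1-\lambda)m^2-\lambda(1-\lambda)\mu^2$, we get $\omega\le I(\lambda\omega_1+(1-\lambda)\omega_2)$.

Replacing $z$ by $x$ or $m$, with probabilities $\lambda$ and $1-\lambda$, can only increase the variance in $J$. So, with $p_0=1-p$, $p_1=\mathbb EI\lambda$ and $p_2=p-p_1$,
$$J\le p_0p_1d_{01}+p_0p_2d_{02}+p_1p_2d_{12}+\tfrac12(p_1\omega_1+p_2\omega_2)_+^2,\tag{12}$$
where
$$d_{01}=\varphi^2\|(|x|,1)\|^2,\qquad d_{02}=\varphi^2\|(|m|,1)\|^2,\qquad d_{12}=\Phi(x)^2/0.84.$$
The function $d_{02}$ increases on $x\le0$, since its derivative has the sign of $(|x|-0.4)(|m|-0.4)+0.84>0$.

For $-0.3\le x\le0$ we have $d_{01}\le0.19$, $d_{02},d_{12}\le0.298$, $\omega_1\le-0.14$ and $\omega_2\le0.265$. With $y=p_2/p$, (12) gives $J\le pb_1-p^2b_2$, where now
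$$b_1=0.19+0.108y,\qquad b_2=b_1-0.298y(1-y)-\tfrac12(0.405y-0.14)^2.$$
Since $0.37b_2-b_1^2\ge0.0305-0.0904y+0.0682y^2>0$, again $J\le0.37/4$.

For $x\le-0.3$ replace $\omega_1$ by $\omega_1^+=\max\{\omega_1,0\}$, and subtract $c_1^2(p_0+p_1+p_2)^2$ from the right side of (12). In the resulting quadratic form every coefficient involving $p_1$ is negative. Indeed, $2c_1^2>0.185$ and $d_{01}\le0.15$. On $[-0.9,-0.3]$ we have $\omega_1^+=0$ and $d_{12}\le0.174$. For $x\le-0.9$ we have $\omega_1^+\le\varphi\,(x^2-0.81)\le0.2$, $\omega_2\le0.431$ and $d_{12}\le0.041$.

The remaining form in $p_0,p_2\ge0$ is non-positive provided that
$$d_{02}\le2c_1^2+2c_1\sqrt{c_1^2-\omega_2^2/2}.\tag{13}$$
By (11) and the monotonicity of $d_{02}$ and $\omega_2$, this follows from values at end points:

| $x$ | $d_{02}\le$ | $\omega_2\le$ | right side of (13) $\ge$ |
|---|---|---|---|
| $[-0.6,-0.3]$ | 0.287 | 0.342 | 0.297 |
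| $[-0.8,-0.6]$ | 0.250 | 0.390 | 0.262 |
| $[-1,-0.8]$ | 0.212 | 0.422 | 0.220 |
| $(-\infty,-1]$ | 0.169 | $c_1\sqrt2$ | 0.185 |

This proves (9) for $x\le0$.

### 2.5 Estimation of $\varepsilon$ for $x\ge0$ and $\Delta\le0.41$

Let $P=\varphi\,(B+xA-AB)+K(A^2+B^2)$ with $K\ge\frac12$. By (4), $\mathbb EP\le K\delta^2$.

**Lemma 6.** *(a) If $a=0$ and $K=\frac12$, then $h\le P$ for every real $x$.*

*(b) If $a>0$, $x\ge0$ and $K=0.57$, then $h\le P+0.36a$.*

*Proof of Lemma 6.* We may assume $Y\ge0$. Indeed, if $Y<0$, replacing $Y$ by $|Y|$ lowers $P$ by $2|Y|(2K-\varphi S)$. If this quantity is negative, then $B<x-1/\varphi\le-2.3$ and
$$P\ge\tfrac12B^2-0.4|B|-\tfrac12(0.4|B|+0.25)^2>1\ge h.$$

We may also assume $H<\Phi(x+\frac12)$. Otherwise Jensen's inequality gives $h\le-\frac12\varphi e^{-x/4-1/24}\le-\frac12\varphi e^{-x^2/8-1/6}$. Minimization over $(A,B)$ gives $P\ge-\varphi^2(1.5+x^2)/1.68$. So $h\le P$, because $\varphi\,(1.5+x^2)e^{x^2/8+1/6}\le0.82$.

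Put $r=\varphi/(2K)$ and $Q(z)=1+2rz+z^2$. For real $z$ and $\theta$ let $t=x-z$ and $\rho=\varphi+\theta t$. Completing squares in $A$ and $B$ gives
$$P\ge\varphi t+F(\theta)t^2+\rho\,(Yz-S),\qquad F(\theta)=\theta-\frac1{4K}\Big(\theta^2+\frac{(\varphi-\theta(z+r))^2}{1-r^2}\Big).\tag{14}$$
The maximum of $F$ is attained at $\theta^*=(2K+\varphi z)/Q(z)$ and equals $F^*=(K+\varphi z)/Q(z)$. If $K+\varphi z>0$, then
$$1/F^*=1/K+z^2/(K+\varphi z).$$

With $g(v)=v\varphi(v)\le0.242$, Taylor's formula reads
$$\Phi(x)-\Phi(z)=\varphi t+bt^2,\qquad b=\int_0^1(1-u)\,g(x-ut)\,du\le0.121.$$
We claim that
$$b\le F^*\qquad\text{for }0\le z\le x+\tfrac12.\tag{15}$$
It suffices that $2b(1+z^2)\le1$, which is clear for $z\le1.75$. For $z\ge1.75$ the left side is at most $g(z-\frac12)(1+z^2)$. This function is log-concave there. At $z=2$ it is below $0.972$ and has logarithmic derivative $-1/30$, so it stays below 1.

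(a) Let $z_0=-1/(x_++2\varphi)$, and suppose first that $S\le z_0Y$. For $x\le0$, (14) with $z=z_0$ and $\theta=\theta^*$ gives $P\ge x\varphi+\frac12\ge\Phi(x)$. For $x\ge0$, the tangent plane of the convex function $P$ at $Y=S=0$ gives
$$P\ge x\varphi+\tfrac12(1+x^2)-Y-(x+2\varphi)S\ge\Phi(x).$$

If $S>z_0Y$, then $Y>0$ and $H=\Phi(z)$ with $z=S/Y>z_0$. By (14) we only need $b\le F^*$, and by (15) only for $z<0$. If $x\le0$, then $b\le0\le F^*$. If $x>0$, then $b\le0.134x$, $\frac12+\varphi z\ge x|z|/2$ and $|z|\le1.26$. Hence $b/F^*\le0.242+0.34<1$.

(b) Let $z=\max\{\Phi^{-1}(H),-0.9\}$. By (14) and Lemma 5 it suffices to find $\theta$ with
$$h\le\varphi t+F(\theta)t^2,\qquad\rho\ge0,\qquad\rho\,\psi(z)\le0.36.$$
We shall use $r\le0.35$ and $\varphi(v)(v^2+0.39)\le0.36$.

If $z\le0$, take $\theta=\theta^*>0$. Then $F^*\ge0.175$, and $\psi(z)\le0$ by (10). Also $h\le\varphi t+0.175t^2$. For $z>-0.9$ this follows from $b\le0.121$. For $z=-0.9$ it holds because $\varphi t+0.175t^2-\Phi(x)$ is positive at $x=0$ and increases with $x$.

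If $0<z\le x$, let $\tilde g(v)=g(\max\{v,1\})$ and $\theta=\int_0^1\tilde g(x-ut)\,du$. As $\tilde g$ is a non-increasing majorant of $g$, we have $b\le\theta/2$ and $\varphi/1.65\le\theta\le\tilde g(z)$. Moreover,
$$\tilde g(z)\Big(1+\frac{\max\{1.65,z+0.35\}^2}{0.8775}\Big)\le1.1<2K.$$
For $z\ge1.3$ this uses $z^3\varphi(z)\le0.463$. Hence $F(\theta)\ge\theta/2\ge b$. Finally $0\le\rho\le\int_z^\infty\tilde g$. This integral equals $\varphi(1)(2-z)$ for $z\le1$ and $\varphi(z)$ for $z\ge1$, so $\rho\,\psi(z)\le0.36$.

If $z>x$, take $\theta=\theta^*$ and use (15). Should $\rho$ be negative, it vanishes at some $z'\in(x,z)$, and (14) at $z'$ gives $P\ge\Phi(x)-\Phi(z')\ge h$ directly. Otherwise we use
$$\rho\,Q(z)=\varphi Q(x)-|t|(2K-x\varphi-\varphi^2/K)\le\varphi Q(x)e^{-|t|},$$
which holds because $\varphi Q(x)\le0.61\le2K-x\varphi-\varphi^2/K$. For $v\ge0$ the logarithmic derivative of $(v^2+0.39)/Q(v)$ is at most $1.22v/(v^2+0.39)<1$. Thus $\rho\,\psi(z)\le\varphi\,(x^2+0.39)\le0.36$. □

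If $a\le0$, then $G\le YZ+B+|a|$. Part (a) at the point $x-|a|$ gives $\varepsilon\le0.4|a|+0.5\delta^2$. If $a>0$, part (b) gives $\varepsilon\le0.36a+0.57\delta^2$. For $\Delta\le0.41$, maximizing over $|a|/\Delta$ yields
$$w|a|+K\delta^2\le\Big(0.41K+\frac{w^2}{3.28K}\Big)\Delta.$$
For both pairs $(w,K)$ the factor is below $0.3031<c_1$.

### 2.6 Estimation of $\varepsilon$ for $x\ge0$ and $\Delta\ge0.41$

Here we use a refinement of Cantelli's inequality.

**Lemma 7.** *Let $(r,\kappa)$ be $(0.8,0.7)$, $(0.7,0.84)$ or $(0.56,1)$. Then for every real $x$,*
$$\mathbb P(G<x)\ge\frac{\kappa\,(x+r)_+^2}{1+2rx+x^2+\Delta^2}.$$

*Proof of Lemma 7.* Let $V=S+rY$ and $R=(1-r^2)Y^2+2a^2$. Then $\mathbb EV=x+r$, and by (4) the mean of $V^2+R$ is at most the denominator above. By the Cauchy-Schwarz inequality it suffices to show that $H\ge\kappa V^2/(V^2+R)$ whenever $V>0$ and $H<\kappa$.

By Lemma 5, $H\le\Phi(z)$ implies $V\le(z+r)|Y|+|a|\psi(z)$. So $V>0$ forces $H>\Phi(-1)$ if $a\le0$, and $H>\Phi(-0.9)$ if $a>0$. Taking $z=\Phi^{-1}(H)$ and using (10), we get $V^2\le NR$ with
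$$N=\frac{(z+r)_+^2}{1-r^2}+\begin{cases}\frac12(1-z^2)^2,&-1\le z\le0,\\ \frac12+0.6z^4,&z>0.\end{cases}$$
It remains to check that $(\kappa-\Phi(z))N\le\Phi(z)$.

For $z=-t\le0$ use $\Phi(z)\ge0.5-0.4t$. If $t\ge r$, then $N\le(1-t)/(1+t)$, which is enough. If $t\le r$, then in the three cases $0.5-0.4t-(\kappa-0.5+0.4t)N$ is at least
$$\begin{aligned}&0.0444-0.4223t+t^2(1.422-0.712t-0.1t^2-0.2t^3),\\&0.0033-0.051t+t^2(0.771-0.385t-0.17t^2-0.2t^3),\\&0.021+0.033t+t^2(0.424-0.183t-0.25t^2-0.2t^3).\end{aligned}$$
The first bracket is at least $1.016$ on $[0,0.5]$ and $0.686$ on $[0.5,0.8]$. The second is at least $0.34$, and the third is positive. So all three polynomials are positive on $[0,r]$.

For $z>0$, the classical inequality $4\Phi(z)\Phi(-z)\le e^{-z^2/2}$ shows that $\Phi/(\kappa-\Phi)$ has logarithmic derivative at least $4\varphi(0)\kappa/(2\kappa-1)$. This ratio is therefore at least $2.5e^{2.79z}$, $1.47e^{1.97z}$ and $e^{1.595z}$ respectively. In the first two cases the Taylor coefficients dominate those of $N$. In the third,
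$$\begin{aligned}e^{1.595z}-N&\ge0.043-0.037z-0.185z^2+z^3(0.676-0.331z+0.086z^2)\\&\ge0.043-0.037z-0.185z^2+0.35z^3>0.\qquad\square\end{aligned}$$

To obtain (9) we need, for one of the three pairs,
$$(\Phi(x)-c_1\Delta)(1+2rx+x^2+\Delta^2)\le\kappa(x+r)^2.$$
The left side decreases in $\Delta$, because $\Phi(x)^2\le(0.5+0.4x)^2\le3c_1^2(1+1.12x+x^2)$. So we may take $\Delta=0.41$, and it suffices that
$$M(x):=\frac{\kappa(x+r)^2}{1.1681+2rx+x^2}+0.1247-\Phi(x)\ge0.$$
We use each pair between its first and last node in the following table.

| $(r,\kappa)$ | nodes | lower bounds for $M$ at the nodes |
|---|---|---|
| $(0.8,0.7)$ | 0, 0.2 | 0.008, 0.003 |
| $(0.7,0.84)$ | 0.2, 0.3, 0.5 | 0.002, 0.007, 0.004 |
| $(0.56,1)$ | 0.5, 0.6, 1, 1.5, 2 | 0.001, 0.010, 0.023, 0.023, 0.032 |

On these ranges the fraction is concave, so $M''\le\frac14$. Between nodes at distance $l$, the function $M$ is therefore at least the smaller end value minus $l^2/32$. This is positive in every case. For $x\ge2$ the fraction of the third pair exceeds $0.88$, so $M>0$ there too. This completes the proof of (9).

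### 2.7 Normalization by $\sigma$

Put $u=1/\sigma$ and $d=\Delta/\sigma$, so that $u^2+d^2=1$. We must show that $\varepsilon':=\Phi(x)-\mathbb P(uG<x)\le c_2d$. By (9) and Lemma 7,
$$\varepsilon'\le\frac{c_1d}u+\Phi(x)-\Phi(x/u),\qquad\varepsilon'\le\Phi(x)-\frac{\kappa(x+ru)_+^2}{1+2rux+x^2}.\tag{16}$$

Let $x\ge0$. For $u\ge0.57$ the first bound suffices. For $u\le0.57$ we have $d\ge0.82$, and we take $(r,\kappa)=(0.56,1)$. With $q=1+x^2$ the second bound reads
$$\varepsilon'\le\frac1q-\Phi(-x)-\frac{r^2u^2+2rux/q}{q+2rux}.$$
For $x\ge1.2$ this is at most $0.41<c_2d$. For $x\le1.2$ it is at most
$$c_2-u^2\,\frac{0.3136+0.8x}{1+1.84x}\le c_2-0.31u^2\le c_2-\frac{c_2u^2}{1+d}=c_2d.$$

Let $x<0$. For $u\ge0.72$ we have $\Phi(x)-\Phi(x/u)\le0.242\log(1/u)\le0.115d$, and the first bound in (16) gives $\varepsilon'\le0.538d$.

For $u\le0.72$ there is nothing to prove unless $\Phi(x)>c_2d$. In that case $x>-0.33$ and $u>0.37$. The pair $(0.8,0.7)$ then gives
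$$\varepsilon'\le0.5+0.39x-0.7(x+0.8u)_+^2\le0.555-0.312u\le0.54\sqrt{1-u^2}.$$
The last inequality holds at $u=0.37$ and $u=0.72$, hence in between by concavity. Proposition 2 and Theorem 1 are proved.

## 3 Application: quadratic polynomials in normal variables

For polynomials of degree 2 in normal variables no passage to the limit is needed. The term with $\beta$ disappears and the constant $c_1$ is attained.

**Corollary 8.** *Let $\xi$ be a standard normal vector in $\mathbb R^k$, $v$ a unit vector and $M$ a symmetric matrix. Then*
$$D\big(\langle v,\xi\rangle+\langle M\xi,\xi\rangle-\operatorname{tr}M\big)\le c_1\sqrt{2\operatorname{tr}M^2}.$$
*In every dimension equality holds for $M=a_*vv^{\top}$, where $a_*=0.2825\ldots$*

*Proof of Corollary 8.* After a rotation $v$ is the first basis vector. The polynomial then has the form (5), with $Z=\xi_1$, $a=M_{11}$, $A=2\sum_{j>1}M_{1j}\xi_j$, and $B$ the centered quadratic form in $\xi_2,\dots,\xi_k$. Since $\mathbb EAB=0$, condition (4) holds with $\delta^2+2a^2=2\operatorname{tr}M^2$, and Proposition 2 applies. For $M=a_*vv^\top$ the polynomial is never smaller than $-a_*-1/(4a_*)$, which gives equality. □

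In particular, let $\chi$ be a chi-square variable with $k$ degrees of freedom and non-centrality $\lambda>0$. Then
$$D\Big(\frac{\chi-k-\lambda}{2\sqrt\lambda}\Big)\le c_1\sqrt{\frac k{2\lambda}},$$
with equality for $k=1$ and $\lambda=1/(4a_*^2)=3.13\ldots$

## References

[1] I.B. Alberink, A Berry-Esseen bound for U-statistics in the non-i.i.d. case, 2000, *J. Theoret. Probab. 13, p.519-533.*

[2] I.B. Alberink, V. Bentkus, Berry-Esseen bounds for von Mises and U-statistics, 2001, *Lithuanian Math. J. 41, p.1-16.*

[3] V. Bentkus, M. Bloznelis, F. Götze, A Berry-Esséen bound for Student's statistic in the non-i.i.d. case, 1996, *J. Theoret. Probab. 9, p.765-796.*

[4] V. Bentkus, F. Götze, R. Zitikis, Lower estimates of the convergence rate for U-statistics, 1994, *Ann. Probab. 22, p.1707-1714.*

[5] V. Bentkus, B.-Y. Jing, W. Zhou, On normal approximations to U-statistics, 2009, *Ann. Probab. 37, p.2174-2199.*

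[6] V.I. Chebotarev, A.S. Kondrik, K.V. Mikhaylov, On an extreme two-point distribution, 2007, *arXiv:0710.3456.*

[7] L.H.Y. Chen, Q.-M. Shao, Normal approximation for nonlinear statistics using a concentration inequality approach, 2007, *Bernoulli 13, p.581-599.*

[8] B.-Y. Jing, Y. Liu, S. Wang, W. Zhou, Optimal normal approximation for symmetric statistics, 2026, *arXiv:2610.02724.*

[9] Y. Komatu, Elementary inequalities for Mills' ratio, 1955, *Rep. Statist. Appl. Res. Un. Jap. Sci. Engrs. 4, p.69-70.*
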